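# The Price of Privacy in Multi-class Demographic Parity Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most accurate classifier under demographic parity shifts each class score by a group-dependent amount and predicts the largest. We determine, up to logarithmic factors, how much data is needed to learn these shifts under $(\varepsilon,\delta)$-differential privacy, with no assumption on the distribution or the scores. Given $N$ unlabeled records and scores stored on $B$ bits, our algorithm exceeds its unfairness target by $\tilde O\big(N^{-1/2}+\log^*B/(N\varepsilon)\big)$. It loses no plug-in accuracy, and the number of classes enters only through logarithms. Both terms of the rate are necessary. In particular, no private algorithm can learn fair shifts uniformly over real-valued scores. We also give a model in which accuracy is compatible with privacy alone and with fairness alone, while achieving all three requires $\Omega(\log^*B)$ records, whatever the form of the classifier. Our main tool is a private multidimensional analogue of binary search.

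**Keywords.** Demographic parity, Differential privacy, Multi-class classification, Sample complexity.

## 1 Introduction

A classifier that makes decisions about people is often required both to treat groups comparably and to protect the records it was built from. We ask how much data these two requirements demand together.

**Fairness.** Demographic parity asks that each class be predicted at about the same rate in each group. The optimal classifier under this constraint is a *shift rule*, which adds offsets to the class scores and takes the argmax (Denis et al., 2024). A shift rule never reverses the order of the scores. If two members of a group receive classes $k$ and $l$, the first has at least as large a score gap in favor of $k$ over $l$. Without privacy, the offsets can be learned from unlabeled data at rate $N^{-1/2}$.

**Privacy.** With two classes, a fair offset is essentially a quantile. Privately finding any point between the minimum and the maximum of a sample takes $\tilde\Theta(\log^*B)$ records when the data have $B$ bits (Bun et al., 2015; Cohen et al., 2023). With $K$ classes there are $K$ coupled offsets, and one record can influence all of them.

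**Integrating Fairness & Privacy.** Say, Denis and Pinot (2025) learn the offsets by noisy gradient descent on a smoothed objective. They state a distribution-free unfairness bound of order $\log N/\sqrt N$ for this method, DP2DP, and conclude that privacy costs little. However, their proof involves a margin between scores, their constants depend on $K$, and accuracy is not analyzed. Whether their conclusion holds uniformly over distributions and scores was therefore open.

**Our contributions.** We settle this question.

1. We give a private algorithm whose shift rule has excess unfairness $\tilde O(N^{-1/2}+\log^*B/(N\varepsilon))$, with only polylogarithmic dependence on $K$. Its plug-in accuracy is at least that of every fair classifier (Theorem 5.1).
2. This rate is optimal up to logarithmic factors. For real-valued scores, no private shift rule is uniformly consistent (Theorem 6.1).
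3. In general, the $\log^*B$ term cannot be avoided by using labels, other classifiers or more randomization (Theorem 6.2).

These are results about sample size. Our algorithm does not run in polynomial time.

**Closely Related Work.** Jagielski et al. (2019), Ghoukasian and Asoodeh (2024), and Xue and Yu (2026) study private fair binary classification. Xian et al. (2024) treat regression by binning the scores. Chzhen et al. (2025) give randomized multi-class post-processing without privacy. Hsu et al. (2014) compute private market prices, which play the role of offsets, but their agents receive only approximately preferred goods. Earlier incompatibility results rely on exact fairness (Cummings et al., 2019) or long-tailed data (Sanyal et al., 2022). Ours needs neither, and is a reduction from Alon et al. (2019). For general linear feasibility in dimension $d$, Nissim et al. (2025) use $\tilde O(d^{5.5}\log^*B)$ records. We know of no earlier method for shift rules that is optimal in the precision and avoids a polynomial factor in $K$.

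We borrow several ideas. Searching an arrangement through random samples of its hyperplanes goes back to Clarkson (1987) and Meiser (1993). We use the nets of Haussler and Welzl (1987) and the expander decomposition of Kannan et al. (2004). Aggregating random blocks through an interior point follows Nissim et al. (2025). Lemma B.2 extends the idea of the choosing mechanism of Beimel et al. (2013) from single items to sets. Breaking ties by jitter follows Denis et al. (2024).

## 2 Preliminaries on Fairness & Privacy

An observation is a triple $(X,S,Y)\sim\mathbb P$ with $S\in\{-1,1\}$ and $Y\in[K]$. Write $\mathbb P_s$ and $\mathbb E_s$ for conditioning on $S=s$. Let $\pi_s=\mathbb P(S=s)$, $\pi_{\min}=\min_s\pi_s>0$, and $p_k(x,s)=\mathbb P(Y=k\mid x,s)$. Classifiers may be randomized. The risk is $R(g)=\mathbb P(g(X,S)\ne Y)$.

**Demographic parity constraint.** The unfairness of $g$ is
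$$\mathcal U(g)=\max_k|d_k(g)|,\qquad d_k(g)=\mathbb P_1(g=k)-\mathbb P_{-1}(g=k).$$
We are given fixed scores $v_k(x,s)\in[0,1]\cap2^{-B}\mathbb Z$. They are meant to estimate $\pi_sp_k(x,s)$, but we assume nothing about their quality. The *plug-in accuracy* is
$$\mathcal A(g)=\sum_s\mathbb E_s\big[v_{g(X,s)}(X,s)\big].$$
It equals $1-R(g)$ when the scores are exact.

**Definition 2.1.** A classifier $g$ is a *shift rule* if there is $\lambda\in\mathbb R^K$ such that, for every $(x,s)$ and every outcome of its randomness,
$$g(x,s)\in\arg\max_{k}\{v_k(x,s)-s\lambda_k\}.$$

Thus a shift rule may randomize only among exact ties.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$$
for every event $E$ and all datasets $D,D'$ that differ by replacing one record. We say $\varepsilon$-private when $\delta=0$.

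Throughout, $K,N,B\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We set $L=\log(KN/\delta)$. The notation $\tilde O$ hides a factor $CL^C$ with $C$ an absolute constant. The iterated logarithm $\log^*B$ is the number of applications of $\log_2$ needed to bring $B$ down to at most $1$.

## 3 A Private Search for Fair Shifts

With two classes, one could repeatedly publish a private median of the records whose prediction is still undecided, and keep the correct side. We extend this search to $K$ dimensions in three phases. Parameters not specified here are fixed in the Appendix.

**Phase 1: publishing thresholds.** A *test* on a finite set of nodes is a triple $e=(k,l,w)$ with $k\ne l$ and $w\in\mathbb Z$. We identify it with $(l,k,-w)$. Its residual at an integer vector $\lambda$ is
$$r_e(\lambda)=\lambda_k-\lambda_l-w.$$
A list $W$ of tests partitions the integer vectors into *cells*, according to the signs in $\{-,0,+\}$ of its residuals.

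We say that $W$ *separates* $(k,l,w)$ from $\lambda$ if it contains some $(k,l,w')$ with $w'$ in the closed interval between $w$ and $\lambda_k-\lambda_l$. A separated test has constant sign on the cell of $\lambda$. Given a private multiset $T$ of tests, we want a public list that separates many of them from *every* $\lambda$.

Set
$$\phi=\frac1{4\lceil\log_22N\rceil},\qquad \gamma=\frac\phi3,\qquad\theta=\frac{\phi^2}{18},\qquad\eta=\frac{\phi^2}{72}.$$
View $T$ as a multigraph, and let $T_C$ be the tests with both ends in a node set $C$. Within $T_C$, let $\operatorname{vol}(Z)$ be the total degree of $Z\subseteq C$, and let $\operatorname{cut}(Z)$ count the tests between $Z$ and $C\setminus Z$. Define
$$\operatorname{def}(C)=\max_{Z\subseteq C}\big\{\phi\min(\operatorname{vol}(Z),\operatorname{vol}(C\setminus Z))-\operatorname{cut}(Z)\big\}\ge0 .$$
This quantity vanishes exactly when $T_C$ is a $\phi$-expander.

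> **Algorithm 1: CUT.**
>
> 1. Select a partition of the nodes by the exponential mechanism with loss
> $$\theta\cdot\#\{\text{tests between parts}\}+\textstyle\sum_C\operatorname{def}(C).\tag{1}$$
> 2. In each part $C$, with $c=|C|$:
>    - (a) Estimate the least integer $\sigma\ge0$ such that some vector has $|r_e|\le\sigma$ on a fraction $1-\gamma$ of $T_C$ (Lemma B.1).
>    - (b) Find a vector $\mu$ that fits nearly as many tests with tolerance $2c\sigma$ (Lemma B.3).
>    - (c) For each $k\in C$, estimate the quantiles of levels $\eta,2\eta,\dots,1$ of the numbers $w+\mu_l$, where $(k,l,w)\in T_C$ (Lemma B.1). Call this set $Q_k$.
> 3. Output the list $W$ of all tests $(k,l,\,y-\mu_l+j\sigma)$, where $k,l$ lie in one part, $y\in Q_k\cup\{\mu_k\}$, and $j$ is an integer with $|j|\le2c^2$.

**Phase 2: shrinking the candidate set.** Suppose that each record carries at most $K^2$ tests, and let $\mathcal V$ be a public finite set of integer vectors. A test is *open* if its sign is not constant on $\mathcal V$. A record is *active* if it carries an open test.

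> **Algorithm 2: LOCATE.** Repeat $J_2=O(L^4)$ times, each time with a fresh batch of records:
>
> 1. Each active record of the batch draws one of its open tests uniformly.
> 2. Run CUT on the drawn tests to obtain $W$.
> 3. A *selection rule* picks a cell of $W$ that meets $\mathcal V$. Replace $\mathcal V$ by its intersection with this cell.

The selection rule may use other data. It sees the batches only through the published lists.

**Phase 3: balancing the classes.** Let $G=KN$ and $H=KG(2^B+1)$. Every record, at training and at prediction time, receives independent jitters $\zeta_k$, uniform on $\{0,\dots,G-1\}$. Its integer scores are
$$u_k=KG\,2^Bv_k(x,s)+\zeta_k\in[0,H).$$
Given $n$ *reference records* from each group and a number $r\ge0$, define
$$F(\lambda)=\sum_i\max_k(u_{ik}-s_i\lambda_k)+r\|\lambda\|_1\quad\text{on }[-H,H]^K,$$
with $F=+\infty$ outside this box. We measure the failure of stationarity, beyond an allowance $t$ per class, by
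$$\operatorname{err}_t(\lambda)=\min_{z\in\partial F(\lambda)}\sum_k(|z_k|-t)_+ .$$

> **Algorithm 3: BALANCE.** The input is an unlabeled sample of size $N$ and a target $\rho\ge0$. Let $J_1=\lfloor\log_2K\rfloor+1$.
>
> 1. Split the first half of the sample into $J_1J_2$ equal batches. Let $N_s$ be the group counts in the second half, and publish $\tilde N=\min\{N,\ \min_sN_s+\mathrm{Lap}(2/\varepsilon)\}$.
> 2. If $\tilde N\varepsilon<C_0L^{C_0}\log^*B$, return the unshifted argmax rule. Otherwise set $n=\lfloor\tilde N/2\rfloor$. Take as reference records the first $n$ records of each group in the second half, or all of them if there are fewer. Set $r=n\rho+3J_1\Gamma$, where $\Gamma=\tilde O(\sqrt n+\log^*B/\varepsilon)$.
> 3. Start from $\hat\lambda=0$. For $j=0,\dots,J_1-1$, put $m=\lfloor K2^{-j}\rfloor$ and $t=2\Gamma j$, and do the following.
>    - Select $m$ free coordinates, and for each of them one of the regions $\{-H\},(-H,0),\{0\},(0,H),\{H\}$. Let $\mathcal V$ be the integer vectors that lie in these regions on the free coordinates and equal $\hat\lambda$ elsewhere.
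>    - Run LOCATE, and let $\hat\lambda$ be the lexicographically first element of the final $\mathcal V$.
>
>    Every selection, including those inside LOCATE, uses the exponential mechanism. The loss of a candidate set is the minimum of $\operatorname{err}_t$ over it.
> 4. Return $\hat g=\arg\max_k\{u_k-s\hat\lambda_k\}$.

In step 3, the nodes are the free coordinates together with a node $0$ whose value is fixed at zero. A record carries the following tests:

- $(k,l,s(u_k-u_l))$, for free $k$ and $l$;
- $(k,0,\hat\lambda_l+s(u_k-u_l))$, for free $k$ and non-free $l$.

An inactive record therefore has the same argmax set throughout $\mathcal V$.

## 4 Privacy guarantees

Our central technical result is that CUT makes progress wherever the unknown shift lies.

**Theorem 4.1.** *Let $T$ consist of at most $N$ tests, with $|w|\le2H$, on $m\le K+1$ nodes. Assume $N\varepsilon\ge\log^*B$. Then CUT is $(\varepsilon,\delta/N)$-private under insertion, deletion or replacement of a test. It outputs $O(m^4L^2)$ tests. With probability at least $1-1/N$, simultaneously for all $\lambda\in\mathbb Z^m$, its output separates from $\lambda$ at least*
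$$\frac\theta2|T|-\tilde O\Big(\frac{m\log^*B}\varepsilon\Big)$$
*tests of $T$.*

*Proof sketch.* Step 1 reduces the problem to expanders. By the choice of $\sigma$, every $\lambda$ is far from about a fraction $\gamma$ of the tests. The grid around $\mu$ separates those far tests that $\mu$ fits, and those whose two ends have similar values of $\lambda-\mu$. If few tests are separated in this way, expansion yields many far tests joining outlying nodes to one large block. Each outlying node then poses a one-dimensional problem, which its quantiles handle. The full proof is in Appendix C.

**Theorem 4.2.** *BALANCE is $(\varepsilon,\delta)$-private.*

**Discussion.** The precision $B$ enters only through the one-dimensional steps 2(a) and 2(c). Step 2(b) publishes a whole vector of high-precision numbers, yet its cost is nearly linear in the dimension and independent of $B$. If the scores were trained privately on a disjoint sample, parallel composition covers the whole pipeline.

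## 5 Fairness guarantees

**Theorem 5.1.** *For every distribution, all $B$-bit scores and every $\rho\ge0$, BALANCE returns a shift rule $\hat g$. With probability at least $1-1/N$,*
$$\mathcal U(\hat g)\le\rho+\tilde O\left(\frac1{\sqrt{\pi_{\min}N}}+\frac{\log^*B}{\pi_{\min}N\varepsilon}\right)
\qquad\text{and}\qquad
\mathcal A(\hat g)\ge\sup_{g:\ \mathcal U(g)\le\rho}\mathcal A(g).$$
*The supremum ranges over all randomized classifiers.*

*Proof sketch.* A search over $m$ coordinates leaves a total error of at most $\Gamma m$. We show that this error can be removed by changing only $m/2$ coordinates, if each class is allowed an extra $2\Gamma$. After $J_1$ rounds, every class has error $O(\Gamma\log K)$. Privacy transfers this bound to the population. Running with a slightly relaxed target gives the accuracy claim by weak duality. The full proof is in Appendix D.

Since $1-R(g)=\sum_s\mathbb E_s[\pi_sp_{g}]$, the accuracy claim gives a risk bound.

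**Corollary 5.1.** *On the same event,*
$$R(\hat g)\le\inf_{\mathcal U(g)\le\rho}R(g)+2\sum_s\mathbb E_s\max_k|v_k-\pi_sp_k| .$$

**Discussion.** Excess unfairness $\alpha$ is reached with
$$\frac1{\pi_{\min}}\Big(\frac1{\alpha^2}+\frac{\log^*B}{\alpha\varepsilon}\Big)$$
records, up to logarithmic factors. The privacy term is dominated by the sampling term once $\varepsilon\ge\log^*B/\sqrt{\pi_{\min}N}$.

Phases 1 and 2 do not use the form of the fairness constraint. They also handle criteria that involve labels, such as the true risk penalized by equalized-odds gaps with given weights. In this generality our bound is linear in $K$.

**Proposition 5.1.** *For $\lambda\in2^{-B}\mathbb Z^K\cap[-2,2]^K$, let $g_\lambda$ be the shift rule that resolves ties toward the smallest index. Given at most $2K^2$ functions $\ell_j$ with values in $[0,1]$, let*
$$\Phi(\lambda)=\max_j\mathbb E\,\ell_j(X,S,Y,g_\lambda(X,S)).$$
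*From $N$ labeled records, an $(\varepsilon,\delta)$-private algorithm finds, with probability at least $1-1/N$, a vector whose value exceeds $\min\Phi$ by $\tilde O\big(\sqrt{K/N}+K\log^*B/(N\varepsilon)\big)$.*

## 6 Lower bounds

In this section $K=2$, $\pi_1=\pi_{-1}=1/2$, and $B$ exceeds an absolute constant. We write $c_0$ for a small positive absolute constant. The proofs are in Appendix E.

**Theorem 6.1.** *There are $B$-bit scores such that every $(\varepsilon,\delta)$-private algorithm that returns a shift rule from $N$ unlabeled records, with $\delta\le c_0/N^2$, satisfies*
$$\sup_{\mathbb P}\mathbb E\,\mathcal U(\hat g)\ge c_0\min\Big\{1,\ \frac1{\sqrt N}+\frac{\log^*B}{N\varepsilon}\Big\}.$$

Real-valued scores include every $B$, so their worst-case unfairness stays above $c_0$ at every sample size. The proof also covers rules that rescale each group's scores by a factor in $[1/2,2]$, as DP2DP does through its estimated group frequencies. At these privacy levels, the bound of Say et al. (2025) therefore cannot hold with constants that are uniform over distributions and scores.

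One could try to escape by rounding or perturbing the scores. This costs little plug-in accuracy, but it can cost a constant amount of true accuracy when the scores are well ordered and poorly calibrated. The next result shows that no other method avoids this.

**Theorem 6.2.** *There is a family of distributions, with $B$-bit scores, that has the following properties. Let $R^*$ denote the least risk of a classifier with $\mathcal U=0$.*

1. *One fixed classifier is Bayes optimal for the whole family. Private learning without fairness thus needs no data.*
2. *A non-private algorithm makes both $\mathbb E\,\mathcal U(\hat g)$ and $\mathbb ER(\hat g)-R^*$ at most $O(N^{-1/2})$, uniformly in $B$.*
3. *Suppose that a $(0.1,\ c_0/(N^2\log N))$-private algorithm makes both quantities at most $10^{-4}$ on the whole family. Then $N=\Omega(\log^*B)$, even if it uses labels and returns arbitrary randomized classifiers.*
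4. *BALANCE with $\rho=0$ makes both quantities $\tilde O(N^{-1/2}+\log^*B/(N\varepsilon))$.*

**Discussion.** Fairness and privacy do conflict, even when both are approximate and the groups have equal size. For learning shifts, however, the conflict costs only an iterated logarithm of the precision, and many classes make it only polylogarithmically worse.

## 7 Perspectives

The main open problem is to reach the rate of Theorem 5.1 in polynomial time. Our logarithmic factors are also large, so BALANCE is not a practical replacement for gradient methods. Finally, we do not know whether the factor $K$ in Proposition 5.1 is needed for equalized odds.

---

# APPENDIX

## ORGANIZATION OF THE APPENDIX

Appendix A states the published results that we use. Appendix B builds the subroutines of CUT. Appendices C, D and E prove the results of Sections 4, 5 and 6, respectively.

## A COMPLEMENTARY RESULTS

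**(A1) Exponential mechanism** (McSherry and Talwar, 2007). Given $M$ candidates and a loss of sensitivity $1$, an $\varepsilon$-private mechanism returns a candidate whose loss is within $2\log(M/\beta)/\varepsilon$ of the minimum, with probability $1-\beta$.

**(A2) Interior point** (Cohen et al., 2023). On a finite ordered set $\mathcal Z$, an $(\varepsilon,\delta)$-private algorithm returns a point between the minimum and the maximum of its input, with probability $1-\beta$. It needs $\varepsilon^{-1}\log^*|\mathcal Z|\cdot\operatorname{polylog}(\log^*|\mathcal Z|/(\beta\delta\varepsilon))$ input points.

**(A3) Generalization** (Dwork et al., 2015). Let an $\varepsilon$-private algorithm select a set from $n$ i.i.d. records. If $a\ge2\varepsilon$ and $n\ge12\log(4/\beta)/a^2$, then the empirical frequency of that set is within $a$ of its probability, with probability $1-\beta$.

**(A4) Lower bounds.** Finding an interior point in $\mathcal Z$ with probability $3/4$ from $m$ points, under $(0.1,1/(50m^2))$-privacy, requires $m=\Omega(\log^*|\mathcal Z|)$ (Bun et al., 2015). The same bound holds for learning thresholds on $\mathcal Z$, properly or not, with error and failure probability $1/16$, under $(0.1,c_0/(m^2\log m))$-privacy (Alon et al., 2019).

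**(A5) Change of distribution** (Karwa and Vadhan, 2018). Let $\mathcal M$ be $(\varepsilon,\delta)$-private, and let $P,P'$ be at total variation distance at most $a$. Then, for every event $E$,
$$\mathbb P(\mathcal M(P^N)\in E)\le e^{6\varepsilon Na}\big(\mathbb P(\mathcal M(P'^N)\in E)+4Na\delta\big).$$

We also use the fact that $M$ affine functions on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns.

**Conventions.** In Appendices B to D we assume $N\varepsilon\ge\log^*B$, since otherwise BALANCE stops at step 2. Set
$$\varepsilon_0=\frac{\varepsilon}{8+4/\eta},\qquad \delta_0=\beta_0=e^{-C_1L},$$
where $C_1$ is a large absolute constant. The constant $C_0$ in BALANCE is chosen large after $C_1$. Let $\Lambda\ge1/\varepsilon_0$ be a sufficient input size in (A2) for these parameters and $|\mathcal Z|=7KH$. Since $\log^*(7KH)=O(\log^*B+L)$, we can take
$$\Lambda=\tilde O(\log^*B/\varepsilon).$$

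## B TECHNICAL LEMMAS

In this section, adjacent datasets differ by the insertion or deletion of one test. Each mechanism is $(\varepsilon_0,\delta_0)$-private and fails with probability $O(\beta_0)$, unless stated otherwise.

**Lemma B.1 (Scalar estimation).** *Let $t$ range over an interval $\{t_-,\dots,t_+\}$ of at most $7KH$ integers. Let $\mathcal H_t$ be public families of sets of tests, and put $f_T(t)=\max_{E\in\mathcal H_t}|T\cap E|$ and $f_T(t_--1)=0$. Assume that, for every $T$, the function $f_T$ is nondecreasing and $f_T(t_+)=|T|$.*

*Fix $a\in(0,1]$. If $|T|=n$ and $\bigcup_t\mathcal H_t$ has at most $e^h$ traces on $T$, then a private mechanism returns $t$ with*
$$f_T(t)\ge(a-\eta)n-\xi,\qquad f_T(t-1)\le(a+\eta)n+\xi,\qquad\xi=O\big(\Lambda(h+L)/\eta\big).$$

*Proof.* Assign the tests independently and uniformly to $\Lambda$ blocks $T_b$. Block $b$ reports the least $t_b\ge t_-$ with $f_{T_b}(t_b)\ge a|T_b|$. Return a private interior point $t$ of the reports. One test affects only one report, so the mechanism is private.

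By Bernstein's inequality and a union bound, with probability $1-\beta_0$, every trace $E$ and every block satisfy
$$\big|\Lambda|T_b\cap E|-|T\cap E|\big|\le(\eta n+\xi)/2 .$$
The set $T$ is itself a trace. Thus $\Lambda f_{T_b}$ approximates $f_T$, and $\Lambda|T_b|$ approximates $n$, to this accuracy. The first claim follows from $t\ge t_b$ for some $b$, and the second from $t\le t_{b'}$ for some $b'$. ∎

The next lemma selects a set of items from an arbitrarily large universe, at a cost that does not depend on the size of that universe.

**Lemma B.2 (Selecting a set).** *Let $\ell_T$ be a nonnegative integer-valued loss of sensitivity $1$ on the subsets of a finite set of items. Assume that $\ell_T$ is nonincreasing under inclusion. Assume also that, for every $T$ and $y$, there is a set $I_T(y)$ of at most $\nu$ items such that*
$$y'\supseteq y\ \text{ and }\ \ell_T(y')<\ell_T(y)\quad\Longrightarrow\quad (y'\setminus y)\cap I_T(y)\ne\emptyset .$$
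*Put $a=\varepsilon_0/4$ and $q=16\nu/(\varepsilon_0\delta_0)$. A private mechanism returns a set $y$ such that, for any fixed $y^*$, with probability $1-\beta_0$,*
$$a\ell_T(y)+|y|\le a\ell_T(y^*)+|y^*|\log q+\log(2/\beta_0).$$

*Proof.* Call $y$ *irredundant* if removing any one of its items increases $\ell_T$. The mechanism samples an irredundant set with probability $w_T(y)/Z_T$, where
$$w_T(y)=q^{-|y|}e^{-a\ell_T(y)}$$
and $Z_T$ is the normalizing constant.

*Counting.* Any set $y_0$ has at most $\nu^j$ irredundant supersets with $j$ additional items. Indeed, let $y$ be irredundant and $y_0\subseteq y_1\subsetneq y$. Then $\ell_T(y)<\ell_T(y_1)$, so $y\setminus y_1$ meets $I_T(y_1)$. Hence $y$ can be built from $y_0$ by $j$ successive choices, each among at most $\nu$ items.

*Privacy.* Call an irredundant set *fragile* if removing some item increases its loss by at most $2$. Given a fragile $y$, remove such an item. Then keep removing items whose removal leaves the loss unchanged. This ends at an irredundant $y_0\subsetneq y$ with $\ell_T(y_0)\le\ell_T(y)+2$, so
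$$w_T(y)\le e^{2a}q^{-|y\setminus y_0|}\,w_T(y_0).$$
Summing over $y_0$ and using the counting bound, the probability of a fragile output is at most
$$e^{2a}\sum_{j\ge1}(\nu/q)^j\le4\nu/q=\varepsilon_0\delta_0/4=:\kappa .$$

Let $T'$ be adjacent to $T$. An irredundant set that is not fragile for one of the two datasets is irredundant for the other, because each difference of losses changes by at most $2$. Therefore $Z_T\ge e^{-a}(1-\kappa)Z_{T'}$. For every event $E$, we obtain
$$\mathbb P_T(E)\le\kappa+\frac{e^{2a}}{1-\kappa}\mathbb P_{T'}(E)\le\delta_0+e^{\varepsilon_0}\mathbb P_{T'}(E).$$

*Accuracy.* The set $y^*$ has an irredundant subset of equal loss, so $Z_T\ge w_T(y^*)$. The counting bound with $y_0=\emptyset$ gives
$$\mathbb E\,e^{a\ell_T(y)+|y|}\le Z_T^{-1}\sum_{j\ge0}(e\nu/q)^j\le2/w_T(y^*).$$
Markov's inequality concludes the proof. ∎

**Lemma B.3 (Fitting a vector).** *Let $\sigma\ge0$ be a public integer. Let $T$ consist of $n\le N$ tests, with $|w|\le2H$, on $c\le K+1$ nodes. A $(2\varepsilon_0,\delta_0)$-private mechanism returns $\mu\in\mathbb Z^c$ with $\|\mu\|_\infty\le2H(c-1)$ such that, with probability $1-O(\beta_0)$,*
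$$\#\{e\in T:|r_e(\mu)|\le2c\sigma\}\ge\max_{\lambda\in\mathbb Z^c}\#\{e\in T:|r_e(\lambda)|\le\sigma\}-\eta n-\tilde O(c\Lambda).$$

*Proof.* The items are all tests $(k,l,w)$ with $|w|\le2H$ and $w$ a multiple of $\max(\sigma,1)$. An item is *valid* for $\lambda$ if its residual has absolute value at most $2\sigma$. At most $\nu=5c^2$ items are valid for any given $\lambda$. For a set $y$ of items, let $y_\lambda$ be the graph formed by those valid for $\lambda$. Define
$$\ell_T(y)=\max_{\lambda\in\mathbb Z^c}\#\{e\in T:\ |r_e(\lambda)|\le\sigma,\ \text{the ends of $e$ are not connected in }y_\lambda\}.$$
This loss is nonincreasing and has sensitivity $1$. Take $I_T(y)$ to be the items valid for one maximizing $\lambda$. Adding other items leaves $y_\lambda$ unchanged, and so cannot decrease the loss. Hence Lemma B.2 applies.

We now exhibit a small set of small loss. For a vector $\lambda$ and a partition of the nodes, consider the tests of $T$ that have $|r_e(\lambda)|\le\sigma$ and join different parts. There are at most $(4n+1)^cc^c$ sets of this form. By a union bound over a random sample, some $O(cL/\eta)$ tests of $T$ meet every such set of size larger than $\eta n$. Round their thresholds toward zero to multiples of $\max(\sigma,1)$, and call the result $y^*$.

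Fix $\lambda$, and take the partition into components of $y^*_\lambda$. A sampled test with $|r_e(\lambda)|\le\sigma$ rounds to a valid item, so it cannot join different components. The corresponding set is therefore missed by the sample and has size at most $\eta n$. This shows that $\ell_T(y^*)\le\eta n$.

Lemma B.2 thus returns $y$ with $\ell_T(y)\le\eta n+\tilde O(c\Lambda)$ and $\log(|y|+1)=O(L)$.

Each forest in $y$ defines a vector: give its items zero residual, and give the first node of each component the value zero. There are at most $(|y|+1)^c$ forests. Select one by (A1), maximizing the number of tests fitted with tolerance $2c\sigma$. This step loses $\tilde O(c\Lambda)$.

It remains to show that some forest is good. Let $\lambda$ attain the maximum in the statement, and take a spanning forest of $y_\lambda$. Consider a test with $|r_e(\lambda)|\le\sigma$ whose ends are connected in this forest. At the forest's vector, its residual has absolute value at most $\sigma+2\sigma(c-1)\le2c\sigma$. At most $\ell_T(y)$ of the tests fitted by $\lambda$ have unconnected ends, which proves the claim. ∎

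## C DETAILS ON THE PRIVACY ANALYSIS

### C.1 Proof of Theorem 4.1

**Privacy.** Run step 1 with parameter $\varepsilon_0$. Inserting a test changes the loss (1) by at most $1$. Given the earlier outputs, one test affects only the following calls: step 1, one call of step 2(a), the two mechanisms in one call of step 2(b), and $2/\eta$ quantile calls. Composition gives $(\varepsilon/2,(4+2/\eta)\delta_0)$-privacy under insertion or deletion. A replacement consists of two such operations, which gives $(\varepsilon,\delta/N)$-privacy. The bound on $|W|$ is immediate from step 3.

**What the subroutines provide.** Fix a part $C$ with $c$ nodes and $n=|T_C|$ tests.

In step 2(a), apply Lemma B.1 at level $1-\gamma$, with $0\le\sigma\le2H$, to the sets $\{e:|r_e(\lambda)|\le\sigma\}$. These have at most $(4n+1)^{c+1}$ traces. In step 2(c), apply it to half-lines, noting that $|w+\mu_l|\le2Hc$.

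With probability at least $1-1/N$, all calls in CUT succeed, and we work on this event. Fix any $\lambda\in\mathbb Z^m$. Define the *unfitted* tests and the *far* tests by
$$\mathsf U=\{e\in T_C:|r_e(\mu)|>2c\sigma\},\qquad \mathsf F=\{e\in T_C:|r_e(\lambda)|\ge\sigma\}.$$
For a suitable $\xi=\tilde O(\Lambda)$, and with $\omega=2\eta n+\xi c$, Lemmas B.1 and B.3 give
$$|\mathsf U|\le\gamma n+\omega,\qquad|\mathsf F|\ge\gamma n-\omega.\tag{2}$$

The quantiles have the following property. Any interval disjoint from $Q_k$ contains at most
$$3\eta\deg(k)+\xi\tag{3}$$
of the numbers $w+\mu_l$ at node $k$. To see this, let $j\eta$ be the largest level whose estimate lies to the left of the interval, with $j=0$ if there is none. The estimate of level $(j+1)\eta$, if there is one, lies to its right. Now subtract the two bounds of Lemma B.1.

**Which tests are separated.** Put $\Delta=\lambda-\mu$. Sort the nodes of $C$ by $\Delta_k$, and split them into *blocks* at every gap larger than $2c\sigma$. Within a block, $|\Delta_k-\Delta_l|\le2c^2\sigma$.

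For each pair $(k,l)$, the list $W$ contains grids of mesh $\sigma$ and radius $2c^2\sigma$, centered at the points $y-\mu_l$ with $y\in Q_k\cup\{\mu_k\}$. A far test $(k,l,w)$ is separated as soon as either $w$ or $\lambda_k-\lambda_l$ lies in the span of one of these grids. Indeed, the first grid point met when moving from that number toward the other lies between the two. This remains true when $\sigma=0$. We deduce four facts.

(i) *Every test in $\mathsf F\setminus\mathsf U$ is separated.* Here $w$ lies in the span of the grid centered at $\mu_k-\mu_l$.

(ii) *Every far test inside a block is separated.* Here $\lambda_k-\lambda_l$ lies in that same span.

(iii) *Every test outside $\mathsf U$ that joins two blocks is separated.* We have $|\Delta_k-\Delta_l|>2c\sigma\ge|r_e(\mu)|$. So one of the points $\mu_k-\mu_l\pm2c\sigma$ lies between $w$ and $\lambda_k-\lambda_l$.

(iv) *For any block $A$, at most $3\omega$ far tests between $A$ and $C\setminus A$ are not separated.*

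To prove (iv), fix $o\in A$ and $k\notin A$. Let $(k,l,w)$, with $l\in A$, be far and not separated. Then $Q_k$ has no point in the closed interval between $w+\mu_l$ and $\lambda_k-\Delta_l$. It also has no point within $2c^2\sigma$ of $\lambda_k-\Delta_l$. Since $|\Delta_l-\Delta_o|\le2c^2\sigma$, the number $w+\mu_l$ lies in the component of $\mathbb R\setminus Q_k$ that contains $\lambda_k-\Delta_o$. This component depends only on $k$. Summing (3) over $k$ gives at most $6\eta n+\xi c\le3\omega$ tests.

**Counting within one part.** Let $\mathsf s$ be the number of separated tests in $T_C$. We claim that
$$\mathsf s\ge\theta n-\operatorname{def}(C)-2\xi c.\tag{4}$$
The total volume is $2n$. We distinguish two cases.

*Case 1: every block has volume less than $n$.* Some union $Z$ of blocks has volume in $[2n/3,4n/3]$. By (iii) and (2),
$$2\phi n/3-\operatorname{def}(C)\le\operatorname{cut}(Z)\le\mathsf s+\gamma n+\omega .$$
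This implies (4), because $\phi/3-2\eta\ge\theta$.

*Case 2: some block $A$ has volume at least $n$.* Let $Z=C\setminus A$. By (ii), every far test is separated or touches $Z$. Hence
$$\operatorname{vol}(Z)\ge\gamma n-\omega-\mathsf s.$$
By (i) and (2),
$$|\mathsf U\setminus\mathsf F|=|\mathsf U|-|\mathsf F|+|\mathsf F\setminus\mathsf U|\le2\omega+\mathsf s .$$
By (iii), a test between $Z$ and $A$ is separated, or lies in $\mathsf U\setminus\mathsf F$, or is counted in (iv). Therefore
$$\phi(\gamma n-\omega-\mathsf s)-\operatorname{def}(C)\le\operatorname{cut}(Z)\le2\mathsf s+5\omega .$$
It follows that
$$3\mathsf s\ge\phi^2n/3-6\omega-\operatorname{def}(C)=\phi^2n/6-6\xi c-\operatorname{def}(C),$$
which gives (4).

**Summing over the parts.** By (4), the total number of separated tests is at least $\theta|T|-2\xi m$ minus the loss (1) of the selected partition.

To bound that loss, start from a single part. While some part has positive defect, split it along a maximizing set $Z$. Pay for the tests that are cut by charging $\phi$ to each test endpoint on the side of smaller volume. An endpoint is charged only when the volume of its part at least halves. So the number of tests cut in total is at most
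$$2|T|\,\phi\log_2(2N)\le|T|/2.$$
The resulting partition has loss at most $\theta|T|/2$. There are at most $m^m$ partitions, so by (A1) the selected one has loss at most $\theta|T|/2+\tilde O(m\Lambda)$. ∎

### C.2 Proof of Theorem 4.2

Condition on the jitters. A record in the first half contributes at most one test to one call of CUT. All later computations use it only through the output of that call, so Theorem 4.1 applies.

Now replace a record in the second half. Publishing $\tilde N$ is $\varepsilon/2$-private. Given $\tilde N$, the multiset of reference records changes by at most four insertions or deletions. Every subgradient of one record's term in $F$ has $\ell_1$ norm $1$. Each insertion or deletion therefore changes $\operatorname{err}_t$, and its minimum over any public set, by at most $1$.

We run each of the $J_1(J_2+1)$ selections with parameter
$$\varepsilon_1=\frac{\min(\varepsilon,n^{-1/2})}{8J_1(J_2+1)}.$$
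Together they are $\tfrac12\min(\varepsilon,n^{-1/2})$-private. No other step reads the second half. ∎

## D FAIRNESS PROOFS

### D.1 The search leaves few active records

**Lemma D.1.** *Run LOCATE on $m\le K+1$ nodes, with i.i.d. batches of size $b\le N$ and any selection rule. With probability $1-\beta_0$, a fresh record is active for the final $\mathcal V$ with probability at most $p_*=\tilde O(m\Lambda/b)$.*

*Proof.* Let $o$ be the number of open tests of a fresh record. Put
$$p=\mathbb P(o\ge1),\qquad\Psi=\mathbb E\big[(1+\log o)\mathbf 1_{o\ge1}\big],$$
so that $p\le\Psi\le3Lp$. Condition on the past, and let primes denote values after the next iteration.

Say that a record *succeeds* if it is active and its drawn test is not open for $\mathcal V'$. Theorem 4.1 holds for every $\lambda$, hence for a vector in the selected cell. The expected number of successes in the batch is therefore at least $\theta bp/2-\xi m$, for some $\xi=\tilde O(\Lambda)$.

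The set $\mathcal V'$ is a $(1,1/N)$-private function of the i.i.d. pairs (record, drawn test). Replace the $i$-th pair in its input by an independent copy. Privacy gives
$$\mathbb P(\text{record $i$ succeeds})\le e\,\mathbb P(\text{a fresh record succeeds})+1/N .$$

Given $\mathcal V'$, a fresh active record succeeds with probability $1-o'/o$. Its contribution to $\Psi$ drops by at least this amount. Hence
$$\Psi-\mathbb E\Psi'\ge e^{-1}\Big(\frac{\theta p}2-\frac{\xi m+1}b\Big).$$
Set $p_*=4(\xi m+1)/(\theta b)$, which is at least $1/N$. Whenever $p>p_*$, we get
$$\mathbb E\Psi'\le\Big(1-\frac{\theta}{33L}\Big)\Psi.$$
Since $p$ never increases, after $J_2$ iterations
$$\mathbb P(p>p_*)\le N\,\mathbb E[\Psi\mathbf 1_{p>p_*}]\le3LN\Big(1-\frac{\theta}{33L}\Big)^{J_2}.$$
This is at most $\beta_0$ for a suitable $J_2=O(L^4)$. ∎

### D.2 Errors can be repaired on few coordinates

The function $F$ is convex and piecewise affine. Its pieces are bounded by hyperplanes on which some $\lambda_k$ or some $\lambda_k-\lambda_l$ is an integer, so their vertices are integer vectors. Thus $F$ has an integer minimizer. This remains true after adding a linear term and a nonnegative multiple of the $\ell_1$ distance to an integer vector.

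**Lemma D.2.** *Let $\lambda$ be an integer vector in the box with $\operatorname{err}_t(\lambda)\le\Gamma m$. Then some integer vector $\lambda'$ in the box differs from $\lambda$ on at most $m/2$ coordinates and has $\operatorname{err}_{t+2\Gamma}(\lambda')=0$.*

*Proof.* We first prove a form of the gross substitutes property. For any $z\in\partial F(\lambda)$ and $z'\in\partial F(\lambda')$, with $\Delta=\lambda'-\lambda$ and $\operatorname{sgn}0=0$,
$$\sum_k\operatorname{sgn}(\Delta_k)(z'_k-z_k)\ge0.\tag{5}$$
For the penalty and the box, which are separable and convex, this holds coordinate by coordinate. For the term of a record, it suffices to check extreme subgradients. Suppose that class $k$ is optimal at $\lambda$ and class $l$ is optimal at $\lambda'$. Adding the two optimality inequalities gives $s\Delta_k\ge s\Delta_l$. The record then contributes $s(\operatorname{sgn}\Delta_k-\operatorname{sgn}\Delta_l)\ge0$ to (5).

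By assumption, some $z\in\partial F(\lambda)$ can be written as $z=z^\circ+h$, with $\|z^\circ\|_\infty\le t$ and $\|h\|_1\le\Gamma m$. Let $\lambda'$ be an integer minimizer of
$$F(\cdot)-\langle z^\circ,\cdot\rangle+2\Gamma\|\cdot-\lambda\|_1 .$$
By optimality, $z'=z^\circ-2\Gamma\varsigma$ belongs to $\partial F(\lambda')$ for some $\varsigma\in[-1,1]^K$ with $\varsigma_k=\operatorname{sgn}\Delta_k$ wherever $\Delta_k\ne0$. Thus $\|z'\|_\infty\le t+2\Gamma$. Moreover, (5) yields
$$2\Gamma\,\#\{k:\Delta_k\ne0\}\le\|h\|_1\le\Gamma m.\qquad∎$$

### D.3 Proof of Theorem 5.1

We intersect $\operatorname{poly}(K,L)$ events, each of which fails with probability $O(\beta_0)$. The total failure probability is at most $1/N$.

**Sample sizes.** Chernoff and Laplace tail bounds give
$$|\tilde N-\min_sN_s|=O(L/\varepsilon),\qquad \pi_{\min}N/4-O(L)\le\min_sN_s\le\pi_{\min}N+O(L).$$
If the algorithm stops at step 2, then $\pi_{\min}N\varepsilon=\tilde O(\log^*B)$. The fairness bound is then trivial, and the unshifted rule maximizes $\mathcal A$.

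Otherwise, each group supplies $n=\Theta(\pi_{\min}N)$ reference records, and the batches have size $\Theta(N/(J_1J_2))$.

**Generalization.** Condition on the first half, on all group labels, on $\tilde N$, and on the reference records of one group. The $n$ reference records of the other group, with their jitters, are i.i.d. By Appendix C.2, the transcript is $n^{-1/2}$-private in them.

By (A3), any given set selected from the transcript has, in each group, an empirical frequency within $\alpha_0=O(\sqrt{L/n})$ of its probability. We apply this to the set of active records at the end of each round. We also apply it, for each $k$, to the events "$k$ is a maximizer" and "$k$ is the unique maximizer" at the final $\hat\lambda$.

**One round.** Suppose that some integer vector with $\operatorname{err}_t=0$ differs from the current $\hat\lambda$ on at most $m$ coordinates.

The first selection has at most $(5K)^m$ candidates, and each later one has at most $(2|W|+1)^{m+1}$. By (A1), the final $\mathcal V$ contains a vector with
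$$\operatorname{err}_t\le(J_2+1)\,O(mL/\varepsilon_1)=\tilde O\big(m(\sqrt n+\Lambda)\big).$$

By Lemma D.1 and generalization, the number of active reference records is at most
$$2n\big(p_*/\pi_{\min}+\alpha_0\big)=\tilde O(m\Lambda+\sqrt n).$$
The subdifferentials of the penalty, of the box and of the inactive records are constant on $\mathcal V$. So $\operatorname{err}_t$ varies on $\mathcal V$ by at most twice this number.

Take $\Gamma=C_2L^{C_2}(\sqrt n+\Lambda)$ with $C_2$ a large absolute constant. Then the new $\hat\lambda$ satisfies $\operatorname{err}_t(\hat\lambda)\le\Gamma m$. We also have $\Gamma/n\ge2\alpha_0+2/N$.

**All rounds.** The supposition above holds for $j=0$, by taking an integer minimizer of $F$. Lemma D.2 carries it from each round to the next. The last round has $m=1$, so it ends with some $z\in\partial F(\hat\lambda)$ such that $\|z\|_\infty\le2J_1\Gamma$.

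Write $z_k=a_k-\hat d_k$. Here $a_k$ is a subgradient of the penalty and the box at $\hat\lambda_k$, and
$$\hat d_k=\sum_is_ix_{ik},$$
where each $x_i$ is a probability vector on the maximizers of record $i$. The two groups have equal size, so $\sum_k\hat d_k=0$. Whenever $\hat\lambda_k\ne0$,
$$\operatorname{sgn}(\hat\lambda_k)\,\hat d_k\ge r-2J_1\Gamma\ge n\rho+\Gamma>0.\tag{6}$$

The box constraint is not active. Indeed, suppose that $\hat\lambda_k=H$. By (6), some record of group $1$ has $k$ as a maximizer. Its scores lie in $[0,H)$, so every $\hat\lambda_l$ is positive. Then (6) makes every $\hat d_l$ positive, which contradicts $\sum_l\hat d_l=0$. The case $\hat\lambda_k=-H$ is symmetric.

Consequently $|a_k|\le r$, and $|\hat d_k|\le n\rho+5J_1\Gamma$ for every $k$.

**Unfairness.** In each group, the average of $x_{ik}$ lies between the empirical frequencies of "$k$ is the unique maximizer" and "$k$ is a maximizer". Because of the jitter, the probabilities of these two events differ by at most $K/G=1/N$. Hence
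$$|\hat d_k/n-d_k(\hat g)|\le2\alpha_0+2/N\le\Gamma/n.$$
We obtain
$$\mathcal U(\hat g)\le\rho+6J_1\Gamma/n,\qquad\operatorname{sgn}(\hat\lambda_k)\,d_k(\hat g)\ge\rho\quad\text{whenever }\hat\lambda_k\ne0.\tag{7}$$
The first inequality is the announced bound.

**The output is a shift rule.** Choose $o\in\{0,\dots,KG-1\}$ such that, for all $k$,
$$\hat\lambda_k+o=KG\lambda'_k+b_k,\qquad\lambda'_k\in\mathbb Z,\quad0\le b_k\le KG-G .$$
This is possible because each $k$ excludes only $G-1$ values of $o$.

If $\hat g(x,s)=k$, then for every $l$,
$$KG\big[(2^Bv_k-s\lambda'_k)-(2^Bv_l-s\lambda'_l)\big]\ge\zeta_l-\zeta_k+s(b_k-b_l)>-KG .$$
The bracket is an integer, so it is nonnegative. Thus $\hat g$ is a shift rule with vector $\bar\lambda=2^{-B}\lambda'$. Moreover, every nonzero $\bar\lambda_k$ has the sign of $\hat\lambda_k$.

**Accuracy.** Let $g$ satisfy $\mathcal U(g)\le\rho$. Pointwise maximality of $\hat g$ gives
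$$\mathcal A(\hat g)-\langle\bar\lambda,d(\hat g)\rangle\ge\mathcal A(g)-\langle\bar\lambda,d(g)\rangle .$$
By (7),
$$\langle\bar\lambda,d(\hat g)\rangle\ge\rho\|\bar\lambda\|_1\ge\langle\bar\lambda,d(g)\rangle.$$
Hence $\mathcal A(\hat g)\ge\mathcal A(g)$. ∎

### D.4 Proof of Proposition 5.1

We may assume that the claimed bound is below $1$. Rescale the scores and shifts by $2^B$, and let $\hat\Phi$ be the empirical version of $\Phi$ on the second half of the sample. Run LOCATE on the first half. Select cells by (A1), with parameter $\varepsilon/J_2$ and loss proportional to the minimum of $\hat\Phi$ over the candidate set. Privacy follows as in Appendix C.2.

The final set contains a vector within $\tilde O(K/(N\varepsilon))$ of $\min\hat\Phi$. The rules $g_\lambda$ have at most $(2NK^2+1)^K$ prediction patterns on $N$ records, so the Vapnik–Chervonenkis inequality gives $\sup|\hat\Phi-\Phi|=\tilde O(\sqrt{K/N})$. Finally, by Lemma D.1, $\Phi$ varies on the final set by $\tilde O(K\Lambda/N)$. Any element of that set therefore satisfies the claim. ∎

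## E PROOFS OF THE LOWER BOUNDS

Both proofs use the scores $v(x,s)=(\tfrac14+x,\ \tfrac14-x)$. In group $-1$, the feature $X$ is uniform on $\{-\tfrac14,\tfrac14\}$. In group $1$, it takes values in
$$\mathcal Z=2^{-B}\mathbb Z\cap[0,\tfrac1{32}].$$

Put $\tau=(\lambda_1-\lambda_2)/2$. A shift rule predicts class $1$ when $x>s\tau$, and class $2$ when $x<s\tau$. If $|\tau|<1/4$, then exactly half of group $-1$ receives class $1$. If $|\tau|\ge1/4$, then $\mathcal U\ge1/2$. In both cases,
$$\mathcal U(g)\ge\big|\mathbb P_1(g=1)-\tfrac12\big|.\tag{8}$$
The same argument gives (8) when each group's scores are rescaled by a factor in $[1/2,2]$. In that case, $\tau$ below denotes the threshold of group $1$.

### E.1 Proof of Theorem 6.1

Let $\alpha$ be the worst-case expected unfairness of the algorithm.

**The sampling term.** Let $a=1/(8\sqrt N)$. Consider the two laws of group $1$ that put mass $1/2\pm a$ on $1/32$ and the rest on $0$.

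A shift rule predicts class $1$ at these two points with probabilities $h_1$ and $h_0$, where $h_1=1$ or $h_0=0$. If $h_1-h_0\ge1/2$, its rates of class $1$ under the two laws differ by at least $a$. Otherwise, both rates are at distance at least $3/16$ from $1/2$. By (8), its two unfairness values sum to at least $a$.

By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. Hence $\alpha\ge a/4$.

**The privacy term.** We may assume $\alpha\le1/8$. Set $m=\lceil480\alpha N\varepsilon\rceil\le61N$. Given $z_1,\dots,z_m\in\mathcal Z$, let the law of group $1$ put mass $8\alpha/m$ on each $z_i$, and split the remaining mass equally between $0$ and $1/32$.

Draw $N$ records, run the algorithm, and round $\tau$ to the nearest point of $\mathcal Z$. If $\tau\notin[\min_iz_i,\max_iz_i]$, then (8) gives $\mathcal U\ge4\alpha$. By Markov's inequality, we obtain an interior point with probability at least $3/4$.

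Changing one $z_i$ moves the law by at most $8\alpha/m$ in total variation. By (A5), the procedure is $(0.1,5N\delta/m)$-private. For $c_0$ small enough, $5N\delta/m\le1/(50m^2)$. Then (A4) gives $m=\Omega(\log^*B)$. Since $B$ exceeds an absolute constant, $\alpha=\Omega(\log^*B/(N\varepsilon))$. ∎

### E.2 Proof of Theorem 6.2

In group $-1$, let $Y=1$ exactly when $X=1/4$. In group $1$, allow any law on $\mathcal Z$ and any $t$ such that $\mathbb P_1(X>t)=1/2$, and set
$$p_1(x,1)=1\ \text{ for }x>t,\qquad p_1(x,1)=3/4\ \text{ for }x\le t.$$
The Bayes classifier always predicts class $1$ in group $1$. This proves claim 1.

For any classifier $g$, put
$$e_+=\mathbb P_1(X>t,\ g=2),\qquad e_-=\mathbb P_1(X\le t,\ g=1),$$
and let $e_0$ be its error in group $-1$. Then
$$2\big(R(g)-\tfrac3{16}\big)=e_+-\tfrac12e_-+e_0 .$$
Since $\mathbb P_1(g=1)=\tfrac12-e_++e_-$, we also have
$$e_0\ge\big|\mathbb P_{-1}(g=1)-\tfrac12\big|\ge|e_--e_+|-\mathcal U(g).$$
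Using $|e_--e_+|\ge\tfrac34(e_--e_+)$, we obtain
$$2\big(R(g)-\tfrac3{16}\big)+\mathcal U(g)\ge\tfrac14(e_++e_-).\tag{9}$$
In particular $R^*=3/16$, attained when $e_+=e_-=e_0=0$.

**Claims 2 and 4.** Suppose that $g$ is correct on group $-1$ and applies a threshold in group $1$. Then one of $e_+,e_-$ is zero and the other equals $\mathcal U(g)$. Hence $R(g)-R^*\le\mathcal U(g)/2$.

For claim 2, threshold at the empirical median, and randomize there so that exactly half of the group's sample receives class $1$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\,\mathcal U=O(N^{-1/2})$.

Claim 4 follows from Theorem 5.1, since every shift rule with $\mathcal U<1/2$ has this form.

**Claim 3.** Consider examples $(x,b)$ with $b=\mathbf 1_{x>t}$, drawn from an arbitrary law on $\mathcal Z\setminus\{0,1/32\}$. We may take $0\le t<1/32$. Turn each example independently into one record as follows.

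- With probability $1/2$, output a fresh record of group $-1$.
- With probability $1/4$, keep $(x,b)$ and place it in group $1$.
- With probability $1/4$, place in group $1$ the pair $(1/32,1)$ if $b=0$, and the pair $(0,0)$ if $b=1$.

In the last two cases, draw $Y$ from the resulting bit according to the model. The records follow a law in our family, and the conversion preserves privacy.

By (9), the assumed algorithm has $\mathbb E(e_++e_-)\le12\cdot10^{-4}$. Draw a deterministic function on $\mathcal Z$ from its predictions in group $1$. The expected error of this function on the original threshold problem is at most $24\cdot10^{-4}<1/256$. By Markov's inequality, it has error at most $1/16$ with probability at least $15/16$. The second part of (A4) now gives $N=\Omega(\log^*B)$. ∎
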